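# One Gradient Is Not Enough: The Price of an Unknown Competitor Norm in Randomized Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with convex Lipschitz losses, knowing the norm of the competitor only within a factor $\rho$ multiplies the worst-case regret by about $\sqrt{2\ln\rho}$. I study this price for randomized algorithms whose guarantee must hold only with probability $1-\delta$, on losses fixed in advance. The main result is that an algorithm receiving one subgradient per round, at the point it plays, cannot avoid it. For large $\rho$ and $T\ge\ln^2\rho$ rounds, the price is $\Theta(\sqrt{\ln\rho})$ for every fixed $\delta<1/2$, and its leading constant tends to $\sqrt2$ as $\delta\to0$. If the whole loss is revealed, and $T$ is known and at least a polynomial in $1/\delta$ and $\ln\rho$, the price is instead $\sqrt{2\ln\min(\rho,1/\delta)}$ up to an additive constant. Hence, replacing the losses by their gradients costs an unbounded factor. Finally, with revealed losses, fixed $\delta$ and unknown $T$, a factor $\sqrt{\ln\ln T}$ is necessary, and it is sufficient up to an additive term independent of $T$.

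## 1 Introduction

An online learning algorithm makes a sequence of predictions, and it is judged by its regret with respect to a fixed competitor $u$. For convex 1-Lipschitz losses, gradient descent has regret $\|u\|\sqrt T$ after $T$ rounds, provided that it is tuned with the knowledge of $\|u\|$ [20].

Parameter-free algorithms, such as Orabona's Dimension-Free Exponentiated Gradient (DFEG) [14], do not need this knowledge, and they pay a logarithmic factor for it. Theorem 2 of [14] shows that such a factor is necessary: a small regret against the origin forces an extra $\sqrt{\log}$ factor against distant competitors.

The proof of that theorem is an averaging argument. On random signs the expected gain of the learner is zero, so a learner that never loses much can rarely win much. The argument gives nothing for a learner that may lose arbitrarily much with probability $\delta$. This distinction matters. In stochastic optimization with one gradient per step, the price of an unknown norm is logarithmic in expectation but only doubly logarithmic with high probability [3, 4]. So, one may suspect that the logarithm in online learning also comes from asking for a sure guarantee.

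In this paper, I show that the answer depends on the feedback. With one subgradient per round, the feedback used by DFEG and its successors, randomization does not change the order of the price. As $\delta\to0$, it does not even change the leading constant (Theorem 1). For the proof I introduce a new adversary, whose losses have a hidden curvature that grows with time. I show that a learner whose gains grow faster than those of Kelly betting must risk a debt at a constant fraction of all scales. The adversary makes one of these debts permanent.

I then determine what the learner loses by keeping only the gradient. When the loss itself is revealed, as it is in the supervised protocol of [14], the price for a long enough known horizon is $\sqrt{2\ln\min(\rho,1/\delta)}\pm O(1)$ (Theorem 2). An unknown horizon brings in a $\sqrt{\ln\ln T}$ factor (Theorem 3).

### 1.1 Related works

The trade-off between the origin and the other competitors is due to [17, 14]. The optimal rate was attained in [13], and the optimal leading constant in [18]. Related trade-offs on bounded domains are in [7, 10, 19]. The lower bounds in these works concern sure or expected regret. When the norm is known, linear losses are already the hardest ones, so gradients are all that a learner needs [1].

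Carmon and Hinder [4] define the price of adaptivity for stochastic optimization, and my definition follows theirs. With constant probability and gradient feedback, they prove a lower bound of $\Omega(\sqrt{\ln\ln\rho})$, nearly matched by [3]. Theorem 1 is exponentially larger, so it separates online from stochastic optimization for high-probability guarantees too. Lawrence et al. [12] remove the dependence on $\rho$ given full access to i.i.d. sample functions. Theorem 2 is a sharp counterpart for adversarial sequences.

As for the techniques, the view of regret as the wealth of a bettor is from [13, 15], and the optimal growth rate of a bettor is from [11]. Running one learner per scale is standard [8]. My algorithm also uses the Prod update [5], and a hyperbolic form of the DFEG potential, as in [16, 9]. Random thresholds and times have been used against oblivious adversaries in [2, 6].

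## 2 Problem setting and definitions

Let $\mathbb X$ be a non-trivial Euclidean space. The losses $\ell_1,\ell_2,\ldots:\mathbb X\to\mathbb R$ are convex, 1-Lipschitz, and fixed before the game starts. In round $t$ the learner picks $w_t\in\mathbb X$, using the past feedback and a random seed. Its regret is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

I consider two kinds of feedback. With *gradient feedback*, the learner receives only one subgradient of $\ell_t$ at $w_t$, selected by a rule fixed together with $\ell_t$. With *full information*, it receives the function $\ell_t$.

Fix $r>0$ and $\rho\ge2$. A learner, which may know $T,r,\rho,\delta$, has *price* $P$ if on every loss sequence, with probability at least $1-\delta$,
$$R_T(u)\le P\max(\|u\|,r)\sqrt T\qquad\text{for all }\|u\|\le\rho r .$$
Denote by $P_{\rm grad}(T,\rho,\delta)$ and $P_{\rm full}(T,\rho,\delta)$ the infima of the prices under the two kinds of feedback. They do not depend on $r$, as the rescaling $\ell(w)\mapsto s\,\ell(w/s)$ shows. It is enough to prove lower bounds for $\mathbb X=\mathbb R$, because the losses can depend on one coordinate only.

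For every $C>0$, Zhang, Cutkosky and Paschalidis [18] give a deterministic algorithm with gradient feedback such that, for all $u$ and $T$,
$$R_T(u)\le C\sqrt T+\|u\|\sqrt{2T}\Big(\sqrt{\ln(1+\|u\|/C)}+2\Big).$$
Taking $C=r$, we obtain
$$P_{\rm full}\le P_{\rm grad}\le\sqrt{2\ln\rho}+5.\tag{1}$$

## 3 The price of an unknown norm

The main result, proved in Section 4, is that randomized learners with gradient feedback cannot substantially improve (1).

**Theorem 1.** *Assume $T\ge\ln^2\rho$.*

*(a) For every $\delta<1/2$ there are $c,\rho_0>0$ such that $P_{\rm grad}(T,\rho,\delta)\ge c\sqrt{\ln\rho}$ for all $\rho\ge\rho_0$.*

*(b) For every $\epsilon>0$ there are $\delta_0,\rho_0>0$ such that $P_{\rm grad}(T,\rho,\delta)\ge(1-\epsilon)\sqrt{2\ln\rho}$ for all $\delta\le\delta_0$ and $\rho\ge\rho_0$.*

Note that $\delta_0$ depends neither on $\rho$ nor on $T$. The next theorem shows that the restriction on the feedback is essential.

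**Theorem 2.** *Let $0<\delta\le1/2$, $K=\lceil\log_2\rho\rceil$ and $m=4+\ln(1/\delta)$. Assume*
$$\sqrt T\ge200\,m^2K^{1/m}/\delta.\tag{2}$$
*On every loss sequence, with probability at least $1-\delta$, Algorithm 1 has $R_T(0)\le0$ and*
$$R_T(u)\le\Big(\sqrt{2\ln(1/\delta)}+19\Big)\max(\|u\|,r)\sqrt T\qquad\text{for all }\|u\|\le\rho r.$$
*Moreover,*
$$-4\le P_{\rm full}(T,\rho,\delta)-\sqrt{2\ln\min(\rho,1/\delta)}\le19 .$$

So, for fixed $\delta<1/2$ and $T\ge\ln^2\rho$, the ratio $P_{\rm grad}/P_{\rm full}$ grows as $\sqrt{\ln\rho}$.

In the pseudo-code, $S_c(\theta)=\theta\,(1-c/\|\theta\|)_+$, with $S_c(0)=0$, and $\Pi_D$ is the projection onto the ball of radius $D$ centered at the origin.

---

**Algorithm 1** DFEG on credit.

**Parameters:** $T,r,\delta$, and $K,m$ as in Theorem 2. Set
$$\gamma=\frac{\delta}{10m^2},\qquad\Lambda=\frac12\Big(\sqrt{2\ln(1/\delta)}+6\Big)^2,\qquad\eta=\sqrt{\frac{2\Lambda}{T}}.$$
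Set $D_0=0$, $D_k=2^kr$ for $1\le k\le K$, and $b_k=D_k/(\eta\sinh\Lambda)$.

**Initialize:** $\theta_1=0$, $J_1=0$. For $1\le k\le K$, set $x^k_1=0$ and $X^k_0=1$, and draw independent $a_k\in(0,1]$ with $\mathbb P(a_k\le x)=x^m$.

**Notation:** $M^k_t=\max_{s\le t}X^k_s-1$ and $Q_t=\max\big(\{0\}\cup\{a_k^2D_k:a_k\le M^k_t\}\big)$.

**for** $t=1,\dots,T$ **do**

1. Set $v_t=b_{J_t}\tanh(\eta)\sinh(\|\theta_t\|)\,\theta_t/\|\theta_t\|$, or $v_t=0$ if $\theta_t=0$.
2. Set $A_t=\{k:\ a_k\le M^k_{t-1}<(1+\gamma)a_k,\ \ D_k>\gamma Q_{t-1}/24\}$.
3. Play $w_t=v_t+\sum_{k\in A_t,\,k>J_t}\frac{a_kX^k_{t-1}}{15m}(x^k_t-v_t)$, and receive $\ell_t$.
4. Set $g^k_t=\frac{\ell_t(v_t)-\ell_t(x^k_t)}{2D_k}$ if $k>J_t$, and $g^k_t=0$ otherwise. Set $X^k_t=X^k_{t-1}(1+g^k_t/\sqrt T)$.
5. Set $x^k_{t+1}=\Pi_{D_k}\big(x^k_t-D_k\,\partial\ell_t(x^k_t)/\sqrt T\big)$ and $J_{t+1}=\max(\{J_t\}\cup\{k:X^k_t\ge3\})$.
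6. If $J_t=0$, set $\theta_{t+1}=0$. Otherwise set $\theta_{t+1}=S_{(J_{t+1}-J_t)\ln2}\,\Pi_\Lambda\,S_{\eta^2/2}\big(\theta_t-\eta\,\partial\ell_t(v_t)\big)$.

**end for**

---

The knowledge of the horizon cannot be dropped for free.

**Theorem 3.** *Consider learners with full information that do not know $T$.*

*(a) There is a universal constant $C$ such that, for all $\epsilon>0$ and $0<\delta\le1/2$, some learner has the following property. For each loss sequence and each $T$, with probability at least $1-\delta$, for all $u\in\mathbb X$,*
$$R_T(u)\le\epsilon+C\|u\|\left(\sqrt{T\ln\frac{\ln(3T)}\delta}+\ln\Big(1+\frac{\|u\|}\epsilon\Big)+\delta^{-5}\right).$$

*(b) For every learner, there are arbitrarily large $T$, each with a loss sequence and a competitor with $1\le\|u\|\le\sqrt T$, such that $R_T(u)\ge\frac13\|u\|\sqrt{T\ln\ln T}$ with probability at least $0.9$.*

## 4 Analysis of gradient feedback

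I first describe the adversary and prove three of its properties. Then I use them for both parts of Theorem 1.

### 4.1 Losses with hidden curvature

Let $L=\ln\rho$. The notation $o(1)$ refers to $\rho\to\infty$, uniformly in $T\ge L^2$. Fix a learner with price $P$, a constant $\epsilon\in(0,1)$, and numbers $\alpha>0$ and $\lambda$ such that
$$\ln L\le\lambda\le\sqrt{2L},\qquad P\le(1-\epsilon)\lambda .$$
Set $\mu=\lambda/\sqrt T=o(1)$, and rescale so that $r=1/(\lambda\sqrt T)$. We can assume $\mu\le1/2$.

Let $\xi_1,\ldots,\xi_T$ be independent and uniform on $(-1,1)$. For $H\in(0,\infty]$ define
$$H_t=He^{-\alpha t},\qquad y_t=H_t(\mu-\xi_t)_+,\qquad\ell_t(w)=|w-y_t|-y_t .$$
Here $\infty\cdot0=0$, and $\ell_t(w)=-w$ if $y_t=\infty$. The learner receives the subgradient $-z_t$, where $z_t=1$ if $w_t<y_t$ and $z_t=-1$ otherwise. Denote by $\mathbb P_H$ the law of the game, and by $\mathcal F_t$ the $\sigma$-field generated by the seed and $y_1,\dots,y_t$.

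We can assume $w_t\ge0$. Indeed, the feedback at a negative point is known in advance, and playing $0$ gives a smaller loss. Hence
$$\mathbb E_H[z_t\mid\mathcal F_{t-1}]=\max(\mu-w_t/H_t,\,-1).$$
Define the true wealth, the observed wealth, the variance and the information by
$$\widehat W_t=1-\sum_{s\le t}\ell_s(w_s),\quad W_t=1+\sum_{s\le t}z_sw_s,\quad V_t=\sum_{s\le t}w_s^2,\quad I_t=\sum_{s\le t}\frac{w_s^2}{H_s^2}.$$
Note that $I_t\le V_t/H_t^2$.

Under $\mathbb P_\infty$, the $z_t$ are i.i.d. with mean $\mu$, and $\widehat W=W$. Also, $r\sum_tz_t$ has mean $1$ and variance at most $\lambda^{-2}$. So, the guarantees against $u=0$ and $u=\rho r$ give
$$\mathbb P_H(\widehat W_T\ge0)\ge1-\delta\ \ \text{for all }H,\qquad\mathbb P_\infty(W_T\ge\epsilon\rho/2)\ge1-\delta-o(1).\tag{3}$$

Call an event *$v$-early* if it is a union of events $E^t$, $0\le t\le T$, where $E^t$ depends only on the seed and $z_1,\dots,z_t$, and implies $I_t\le v$. The first lemma says that small bets do not reveal $H$.

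**Lemma 1.** *If $E$ is $v$-early, then $|\mathbb P_H(E)-\mathbb P_\infty(E)|^2\le(e^{2v}-1)\,\mathbb P_\infty(E)$.*

*Proof.* Let $Z_t$ be the likelihood ratio of $\mathbb P_H$ to $\mathbb P_\infty$ for the seed and $z_1,\dots,z_t$. Then
$$\mathbb E_\infty[Z_t^2\mid\mathcal F_{t-1}]\le Z_{t-1}^2\Big(1+\frac{w_t^2/H_t^2}{1-\mu^2}\Big),$$
so $Z_t^2e^{-2I_t}$ is a supermartingale. The last time $\sigma\le T$ with $I_\sigma\le v$ is a stopping time, because $w_{t+1}$ is known after round $t$. Hence $Z_\sigma$ has mean $1$ and variance at most $e^{2v}-1$. The event $E$ is decided by time $\sigma$, so the difference of the probabilities is $\mathbb E_\infty[(Z_\sigma-1)\mathbf 1_E]$. The Cauchy–Schwarz inequality concludes the proof. $\square$

The second lemma says that, for small bets, the observed wealth is close to the true one.

**Lemma 2.** *Let $H<\infty$, and let $\sigma\in\{0,\dots,T\}$ be a function of the seed and $z_1,\dots,z_T$. Conditionally on these, $\widehat W_\sigma-W_\sigma$ is non-negative and has mean at most $2V_\sigma/H_\sigma$.*

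*Proof.* The difference equals $\sum_{t\le\sigma}2y_t\mathbf 1\{y_t\le w_t\}$. The conditioning only specifies, for each $t$, the value $w_t$ and whether $y_t\le w_t$. The label $y_t$ has an atom of mass $(1-\mu)/2\ge1/4$ at zero, and density $1/(2H_t)$ on $(0,(1+\mu)H_t)$. So, the $t$-th term has conditional mean at most $4w_t^2/(2H_t)\le2w_t^2/H_\sigma$. $\square$

The third lemma says that a debt of the order of $H_t$ may never be repaid, and that large bets create such a debt. This is where the decay of $H_t$ is used.

**Lemma 3.** *Let $H<\infty$, let $\sigma\le T$ be a stopping time, and set $h=H_\sigma$. Then*
$$\mathbb E_H\Big[e^{(\widehat W_T-\widehat W_\sigma)/(2h)}\,\Big|\,\mathcal F_\sigma\Big]\le e^{\mu^2/\alpha},\qquad\mathbb E_H\Big[e^{(\widehat W_T-\widehat W_\sigma+\sqrt{V_T-V_\sigma})/(2h)}\,\Big|\,\mathcal F_\sigma\Big]\le e^{1+\mu^2/\alpha}.$$

*Proof.* For $t>\sigma$, let $c_t=\min(w_t,(1+\mu)H_t)$, so that $\ell_t(w_t)=\ell_t(c_t)+w_t-c_t$. The gain $-\ell_t(c_t)$ lies in $[-c_t,c_t]$, and its conditional mean is
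$$\mu c_t-\frac{c_t^2}{2H_t}\le2\mu^2H_t-\frac{3c_t^2}{8H_t}.$$
From Hoeffding's lemma and $H_t\le h$, we have
$$\ln\mathbb E_H\big[e^{-\ell_t(w_t)/(2h)}\mid\mathcal F_{t-1}\big]\le\frac{\mu^2H_t}h-\frac{c_t^2}{16h^2}-\frac{w_t-c_t}{2h}.$$
Since $\sum_{t>\sigma}H_t\le h/\alpha$, it follows that
$$\mathbb E_H\Big[\exp\Big(\frac{\widehat W_T-\widehat W_\sigma}{2h}+\sum_{t>\sigma}\Big(\frac{c_t^2}{16h^2}+\frac{w_t-c_t}{2h}\Big)\Big)\,\Big|\,\mathcal F_\sigma\Big]\le e^{\mu^2/\alpha}.$$
The sum is non-negative, which gives the first claim. By $x^2/16\ge x/2-1$ and the triangle inequality, it is also at least $\sqrt{V_T-V_\sigma}/(2h)-1$, which gives the second. $\square$

### 4.2 Proof of the main result

*Proof of Theorem 1(a).* Suppose that the statement is false. Then there is a sequence of instances and learners with $\rho\to\infty$ and $P=o(\sqrt L)$. Choose
$$\epsilon=\tfrac12,\qquad\lambda=\max(2P,\ln L),\qquad\alpha=\lambda\sqrt L/T,\qquad n=\lfloor1/\alpha\rfloor .$$
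Along this sequence $\alpha=o(1)$, $\mu^2n\le\mu^2/\alpha=o(1)$, and $T/n=o(L)$.

Fix constants $0<a<1<b$. For $\ln H\in[L/3,2L/3]$, define the increasing predictable process
$$Y_t=\frac1{H_t}\max\Big(1,\ \sqrt{V_t},\ \max_{s\le t}(|W_{s-1}|+w_s)\Big).$$
For large $\rho$ we have $Y_0\le a$. Let $\sigma$ be the last time $t\le T$ with $Y_t\le a$, which is a stopping time. Consider the events
$$E_1=\{\sigma=T\},\qquad E_2=\{\sigma<T,\ V_{\min(\sigma+n,T)}\le b^2H_\sigma^2\}.$$

The event $E_1$ is $a^2$-early, and it implies $W_T\le\rho^{2/3}$. From (3) and Lemma 1,
$$\mathbb P_H(E_1)\le\delta+\sqrt{e^{2a^2}-1}+o(1).$$

We now show that $E_2$ is unlikely for some $H$. Work under $\mathbb P_\infty$, and fix $B>0$. On $E_2$, the total drift of $W$ in the window $\sigma<t\le\min(\sigma+n,T)$ is at most $\mu\sqrt n\,bH_\sigma\le bH_\sigma$. Apply Kolmogorov's inequality to the martingale part, started at $\sigma$ and stopped before $V_t$ exceeds $b^2H_\sigma^2$. It stays within $BH_\sigma$, except with probability $b^2/B^2$.

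Outside this exception, $E_2$ implies that $Y_t\in(a,B']$ in the whole window, where $B'=e(B+3b)$. So, either $Y$ spends $n$ rounds in $(a,B']$, or $Y_T\in(a,B']$. Under $\mathbb P_\infty$, the process $HY_t$ does not depend on $H$. Hence, if $\ln H$ is uniform on $[L/3,2L/3]$, each $Y_t$ falls in $(a,B']$ with probability at most $3\ln(B'/a)/L$. By Markov's inequality, the average of $\mathbb P_\infty(E_2)$ over $H$ is at most
$$\frac{b^2}{B^2}+\Big(\frac Tn+1\Big)\frac{3\ln(B'/a)}L=\frac{b^2}{B^2}+o(1).$$
Since $B$ is arbitrary, we can choose $H$ with $\mathbb P_\infty(E_2)=o(1)$. The event $E_2$ is $e^2b^2$-early, so Lemma 1 gives $\mathbb P_H(E_2)=o(1)$.

Outside $E_1\cup E_2$ we have $\sqrt{V_T-V_\sigma}\ge(b-1)H_\sigma$. Also, $W_\sigma\le H_\sigma$ and $V_\sigma\le a^2H_\sigma^2$. So, by Lemma 2, $\widehat W_\sigma\le2H_\sigma$ except with probability $2a^2$. Using the second claim of Lemma 3 and Markov's inequality, we get
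$$1-\delta\le\mathbb P_H(\widehat W_T\ge0)\le\delta+\sqrt{e^{2a^2}-1}+2a^2+e^{2-(b-3)/2}+o(1).$$
Since $\delta<1/2$, this is false for $a$ small and $b$ large. $\square$

For the sharp constant, we need to count the scales at which the learner risks a debt.

*Proof of Theorem 1(b).* Fix $\epsilon\in(0,1)$, and let $\lambda^2=2(1-\epsilon)L$. Assume $P\le(1-\epsilon)\lambda$ and $\delta\le1/4$. We show that, for large $\rho$, $\delta$ is at least a positive constant depending only on $\epsilon$. Since $\epsilon$ is arbitrary, this proves the claim.

Set $\zeta=\epsilon/30$ and $J=\lfloor\log_2(\epsilon\rho/4)\rfloor\le1.5L$. For $j\ge0$ define the predictable times
$$\tau_j=\min\{t\le T:|W_{t-1}|+w_t>2^j\},\qquad t_j=\min\{t\le T:w_t-W_{t-1}>\zeta2^j\},$$
with $\min\emptyset=\infty$. Both are non-decreasing in $j$. Call a level $j\in\{1,\dots,J\}$ *risky* if $t_j\le\min(\tau_j,T)$, and let $N$ be the number of risky levels.

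**Step 1: many levels are risky under $\mathbb P_\infty$.** Suppose $W_T\ge\epsilon\rho/2$, so that $\sigma:=\tau_{J-1}\le T$. Set $j(t)=\min\{j\ge0:t<\tau_j\}$ for $0\le t<\sigma$, and $j(\sigma)=J$. Define the cushion
$$c_t=\begin{cases}\zeta2^{j(t)}&\text{if }j(t)\ge1\text{ and }t<t_{j(t)},\\2^{j(t)}&\text{otherwise.}\end{cases}$$
For $1\le t<\sigma$ we have $w_t-W_{t-1}\le c_t$. Hence $W_t\ge-c_t$, and $\beta_t=w_t/(W_{t-1}+2c_t)$ is predictable and lies in $[0,1)$. Set $\beta_t=0$ for $t\ge\sigma$. Telescoping,
$$W_{\sigma-1}+2c_\sigma=3\prod_{t\le T}(1+\beta_tz_t)\prod_{t\le\sigma}q_t,\qquad q_t=\frac{W_{t-1}+2c_t}{W_{t-1}+2c_{t-1}}\le\max\Big(1,\frac{2c_t}{c_{t-1}}\Big).$$
Write $i=j(t-1)$ and $j=j(t)$, and consider three cases.

- *Case 1: $j=i$.* Then $q_t=1$, unless $j\ge1$ and $t=t_j$. In that event $j$ is risky and $q_t\le2/\zeta$.
- *Case 2: $j>i$ and $t<t_j$.* Then $|W_{t-1}|+w_t>2^{j-1}$ and $w_t-W_{t-1}\le\zeta2^j$. These force $W_{t-1}\ge2^j/5$, so $q_t\le1+10\zeta$.
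- *Case 3: $j>i$ and $t\ge t_j$.* Then the levels $i+1,\dots,j$ are all risky, and $q_t\le(4/\zeta)^{j-i}$.

Each risky level is charged at most once, and Case 2 occurs at most $J$ times. At $t=\sigma$ we are in Case 2 or 3, and in both $W_{\sigma-1}+2c_\sigma\ge2^J/5$. Therefore
$$2^J\le15\,e^{10\zeta J}(4/\zeta)^N\prod_{t\le T}(1+\beta_tz_t).\tag{4}$$

The same rule defines $\beta_t$ also when $\sigma=\infty$, and $\prod_t(1+\beta_tz_t)/(1+\mu z_t)$ has mean $1$ under $\mathbb P_\infty$. Moreover, $\sum_t\ln(1+\mu z_t)$ has mean $(1+o(1))\lambda^2/2$ and variance $O(\lambda^2)$. So, with probability $1-o(1)$, the product in (4) is at most $e^{(1-\epsilon+o(1))L}$.

Since $10\zeta J\le\epsilon L/2$, (3) and (4) show that $N\ln(4/\zeta)\ge\epsilon L/3$ with probability at least $1/2$. Hence
$$\mathbb E_\infty N\ge2\kappa L,\qquad\kappa:=\frac{\epsilon}{12\ln(4/\zeta)}.$$

**Step 2: many risky levels have small variance.** We have
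$$\mathbb E_\infty[W_t^2-W_{t-1}^2\mid\mathcal F_{t-1}]=w_t^2+2\mu W_{t-1}w_t\ge w_t^2/2-2\mu^2W_{t-1}^2 .$$
Sum over the rounds $t\le T$ with $t<\tau_j$, in which $|W_{t-1}|,|W_t|\le2^j$. Writing $V^{(j)}$ for the sum of $w_t^2$ over these rounds, we obtain
$$\mathbb E_\infty V^{(j)}\le2\cdot4^j+4\mu^2\,\mathbb E_\infty\sum_{t\le T}W_{t-1}^2\mathbf 1\{|W_{t-1}|\le2^j\}.$$
For every $x$, we have $\sum_j4^{-j}x^2\mathbf 1\{|x|\le2^j\}\le4/3$. Hence
$$\mathbb E_\infty\sum_{j=1}^J4^{-j}V^{(j)}\le2J+\tfrac{16}3\lambda^2\le14L.$$
Set $b=14/\kappa$. In expectation, at most $\kappa L$ levels have $V^{(j)}>b4^j$. Call $j\in\{1,\dots,J\}$ *exposed* if $t_j\le T$ and $V_{t_j-1}\le b4^j$. By Step 1, the expected number of exposed levels is at least $\kappa L$.

**Step 3: the choice of the adversary.** For a constant $C$, set
$$A=16C/\zeta,\qquad\alpha=A\mu^2,\qquad p=\kappa/(5A).$$
Since $p$ is proportional to $1/C$, we can fix $C\ge8b/\zeta$, depending only on $\epsilon$, such that $e^{2b/C^2}-1\le p/4$. Note that Steps 1 and 2 did not involve $\alpha$.

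Let $E_H$ be the event that some exposed level $j$ satisfies $C2^j\le H_{t_j}<C2^{j+1}$. Each exposed level satisfies this for a unit interval of values of $\log_2H$. These intervals are disjoint, because $t_j$ is non-decreasing. They all lie in a fixed interval of length $J+\alpha T/\ln2\le5AL$. So, some $H$ has $\mathbb P_\infty(E_H)\ge p$. The event $E_H$ is $(b/C^2)$-early, and Lemma 1 gives $\mathbb P_H(E_H)\ge p/2$.

**Step 4: the debt is not repaid.** On $E_H$, let $j$ be the unique level above, and let $t=t_j$. By Lemma 2, $\widehat W_{t-1}-W_{t-1}$ has conditional mean at most $2b2^j/C\le\zeta2^j/4$. So, it is at most $\zeta2^j/2$ with conditional probability at least $1/2$. Independently of the past, $y_t=0$ with probability at least $1/4$. If both happen, then
$$\widehat W_t=\widehat W_{t-1}-w_t\le-\zeta2^j/2\le-\zeta H_t/(4C).$$
By the first claim of Lemma 3, the conditional probability of $\widehat W_T\ge0$ is then at most $\exp(-\zeta/(8C)+1/A)=e^{-1/A}$. From (3), we conclude that
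$$\delta\ge\frac p{16}\big(1-e^{-1/A}\big),$$
and the right-hand side depends only on $\epsilon$. $\square$

## 5 Analysis of full information

In Algorithm 1, the sequences $v_t$, $x^k_t$, $X^k_t$ and $J_t$ do not depend on the random variables $a_k$. This is what full information makes possible.

The sequence $v_t$ is a form of DFEG restricted to the ball of radius $D_{J_t}$. When it falls behind gradient descent on a larger ball, it enlarges its own ball and increases its initial wealth, without having earned the increase. The random perturbation in step 3 pays for it. In the following, $J=J_{T+1}$ and $\bar R_t(u)=\sum_{s\le t}(\ell_s(v_s)-\ell_s(u))$.

### 5.1 The debt and its repayment

**Lemma 4.** *Assume (2), and let $\Delta=2\sqrt\Lambda\,e^{-\Lambda}D_J\sqrt T$. Then $\bar R_T(0)\le\Delta$ and, for $\|u\|\le D_K$,*
$$\bar R_T(u)\le\|u\|\sqrt{2\Lambda T}+13\max(\|u\|,r)\sqrt T+\Delta .$$

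*Proof.* Since $\|\theta_t\|\le\Lambda$, we have $\|v_t\|\le D_{J_t}$, hence $|g^k_t|\le1$. Also, $X^k$ moves only from values below $3$. So $0<X^k_t\le4$ and $|X^k_t-X^k_{t-1}|\le3/\sqrt T$.

Let $k\ge1$ be the smallest index with $\|u\|\le D_k$, so that $D_k\le2\max(\|u\|,r)$. If $J_t<k$, the inequality $\ln(1+x)\ge x-x^2$, for $|x|\le1/2$, gives $\sum_{s\le t}g^k_s\le(1+\ln4)\sqrt T$. The gradient descent iterates $x^k_s$ have regret at most $D_k\sqrt T$ against $u$ on every prefix. Hence
$$J_t<k\quad\Longrightarrow\quad\bar R_t(u)\le B:=6D_k\sqrt T.\tag{5}$$

Define $\phi(\theta)=\cosh\|\theta\|-1$ and $F_j(\theta)=b_j\phi(\theta)-\langle\theta,u\rangle/\eta$. From $\phi(\theta)=2\sinh^2(\|\theta\|/2)$ we get $\phi(S_c\theta)\le e^{-c}\phi(\theta)$.

Let $\|z\|\le1$ and $s=\langle\theta,z\rangle/\|\theta\|$, with $s=0$ if $\theta=0$. Then $\|\theta+\eta z\|^2$ is at most the average of $(\|\theta\|\pm\eta)^2$ with weights $(1\pm s)/2$. Since $\cosh\sqrt x$ is convex and increasing,
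$$\cosh\|\theta+\eta z\|\le\cosh\eta\,\cosh\|\theta\|+s\sinh\eta\,\sinh\|\theta\| .$$
Consider a round with $j=J_t\ge1$. Let $z=-\partial\ell_t(v_t)$ and $\theta'=S_{\eta^2/2}(\theta_t+\eta z)$. Using $\cosh\eta\le e^{\eta^2/2}$, we obtain
$$b_j\phi(\theta')\le b_j\phi(\theta_t)+\langle v_t,z\rangle+b_j\eta^2/2.$$
By the convexity of $\ell_t$, this gives
$$\ell_t(v_t)-\ell_t(u)+F_j(\theta')-F_j(\theta_t)\le\omega:=b_J\eta^2/2+\|u\|\eta/2.\tag{6}$$

Next, let $\theta''=\Pi_\Lambda\theta'$. Since $F_j$ is convex and vanishes at $0$, we have $F_j(\theta'')\le\max(F_j(\theta'),0)$. If $j\ge k$, then $F_j$ is non-decreasing along rays beyond radius $\Lambda$, so $F_j(\theta'')\le F_j(\theta')$.

Finally, let $j'=J_{t+1}$. The last shrinking gives $b_{j'}\phi(\theta_{t+1})\le b_j\phi(\theta'')\le D_j/\eta$. Hence
$$F_{j'}(\theta_{t+1})\le\min\Big(F_j(\theta'')+\frac{\|u\|(j'-j)\ln2}\eta,\ \ \max(F_j(\theta''),0)+\frac{D_j}\eta\Big).$$

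Set $E_t=\bar R_t(u)+F_{J_{t+1}}(\theta_{t+1})$, so that $E_0=0$. Putting these inequalities together with (5) and (6),
$$E_t\le\begin{cases}\max(E_{t-1}+\omega,B)+\mathbf 1\{J_{t+1}>J_t\}D_{J_t}/\eta&\text{if }J_t<k,\\E_{t-1}+\omega+\|u\|(J_{t+1}-J_t)\ln2/\eta&\text{if }J_t\ge k.\end{cases}$$
The first line also holds for $J_t=0$, where $E_t=\bar R_t(u)$.

For $u=0$ we have $k=1$, and $E_t=0$ as long as $J_t=0$. Hence $\bar R_T(0)\le E_T\le Tb_J\eta^2/2$.

For general $u$, if $J<k$ the claim follows from (5). Otherwise,
$$E_T\le B+\frac{D_k}\eta+T\omega+\frac{\|u\|}\eta\ln\frac{D_J}{D_k}.$$
Maximizing over $\theta$, we also have
$$-F_J(\theta)\le\frac{\|u\|}\eta\operatorname{arcsinh}\frac{\|u\|\sinh\Lambda}{D_J}\le\frac{\|u\|}\eta\ln\Big(1+\frac{e^\Lambda D_k}{D_J}\Big).$$
The two logarithms sum to $\ln(e^\Lambda+D_J/D_k)\le\Lambda+e^{-\Lambda}D_J/D_k$. Therefore
$$\bar R_T(u)\le B+\frac{D_k}\eta+\|u\|\Big(\frac{\eta T}2+\frac\Lambda\eta\Big)+D_J\Big(\frac{\eta T}{2\sinh\Lambda}+\frac{e^{-\Lambda}}\eta\Big).$$
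Since $\Lambda\ge18$, the first two terms sum to at most $6.5D_k\sqrt T$. The third equals $\|u\|\sqrt{2\Lambda T}$. The last one, which includes $Tb_J\eta^2/2$, is at most $\Delta$. $\square$

To repay $\Delta$, the algorithm bets on $X^k$ while its running maximum crosses a short random interval. The bet is won unless the final maximum falls inside that interval. A union bound would cost a factor $K$ in the failure probability. The next proof avoids it, because a bet won at one scale covers all the bets lost at much smaller scales.

**Lemma 5.** *Assume (2). With probability at least $1-\delta$, we have $\sum_t(\ell_t(v_t)-\ell_t(w_t))\ge\Delta$.*

*Proof.* Since $m\ge4$, we have $2\log_2m\le m$, and so $12+\log_2(1/\gamma)\le5m$.

Each $k\in A_t$ has $D_k>\gamma Q_{t-1}/24$ and $a_k\le\min(1,\sqrt{Q_{t-1}/D_k})$. Summing separately over $D_k\le Q_{t-1}$ and $D_k>Q_{t-1}$,
$$\sum_{k\in A_t}a_k\le\log_2(24/\gamma)+1+\frac1{1-2^{-1/2}}\le5m.$$
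Also, $X^k_{t-1}<3$ for $k\in A_t$. So, $w_t$ is a convex combination of $v_t$ and the $x^k_t$, and Jensen's inequality gives
$$\sum_t\big(\ell_t(v_t)-\ell_t(w_t)\big)\ge\frac{2\sqrt T}{15m}\sum_kG_k,\qquad G_k=a_kD_k\sum_{t:\,k\in A_t}(X^k_t-X^k_{t-1}).\tag{7}$$
The rounds with $k\in A_t$ form an interval, so $G_k\ge-3D_k$.

Say that $k$ is *opened* if $a_k\le M^k_T$, *stuck* if $a_k\le M^k_T<(1+\gamma)a_k$, and *large* if $D_k>\gamma Q_T/24$. Consider the event on which

1. no large index is stuck,
2. $a_k\ge6/(\gamma\sqrt T)$ for all $k$,
3. $a_J\ge1/e$, if $J\ge1$.

Condition 2 fails with probability at most $e^{-m}$, by (2). The same holds for condition 3, because $J$ is deterministic.

For condition 1, let $\nu_k=\min(M^k_T,1)$ and $p_k=\nu_k^m$. The index $k$ is stuck with probability at most $p_k(1-(1+\gamma)^{-m})\le m\gamma p_k$. Take any $j>k$ with $\nu_j^2D_j\ge96D_k/\gamma$. The event $a_j\in[\nu_j/2,\nu_j]$ has probability at least $p_j/2$, and it prevents $k$ from being large.

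The remaining $j>k$ have $p_j\le\min(1,96\cdot2^{k-j}/\gamma)$, so their $p_j$ sum to at most $n_0=\log_2(96/\gamma)+2$. By independence, condition 1 fails with probability at most
$$m\gamma\sum_kp_k\,e^{-\frac12(\sum_{j>k}p_j-n_0)_+}\le m\gamma\int_0^\infty e^{-\frac12(x-1-n_0)_+}dx=m\gamma(n_0+3)\le5m^2\gamma=\frac\delta2 .$$
Hence the three conditions hold with probability at least $1-\delta$.

On this event, every large opened index has
$$G_k\ge a_kD_k\big(\gamma a_k-3/\sqrt T\big)\ge\gamma a_k^2D_k/2.$$
Indices that are not opened have $G_k=0$. If $Q_T>0$, the index attaining $Q_T$ is large and opened, and it contributes at least $\gamma Q_T/2$. The indices that are not large contribute at least $-6\gamma Q_T/24$ in total. So,
$$\sum_kG_k\ge\gamma Q_T/4\ge\gamma D_J/(4e^2),$$
and the right-hand side of (7) is at least $\delta D_J\sqrt T/(2250m^3)$.

It remains to compare this with $\Delta$. With $x=\sqrt{2\ln(1/\delta)}$, we have $e^{-\Lambda}=\delta e^{-6x-18}$, $2\sqrt\Lambda\le9e^x$ and $m\le4e^x$. The claim follows from $9\cdot2250\cdot64<e^{18}$. $\square$

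### 5.2 Proofs of Theorems 2 and 3

Both lower bounds use the following fact. Let $\ell_t(w)=|w-y_t|$ with $y_t\in\{0,U\}$, and set $z_t=1$ if $y_t=U$ and $z_t=-1$ otherwise. If $c$ is the projection of $w$ onto $[0,U]$, then
$$\ell_t(0)-\ell_t(w)\le z_tc,\qquad\text{with equality if }w\in[0,U].\tag{8}$$

*Proof of Theorem 2.* The guarantee of Algorithm 1 follows from Lemmas 4 and 5. Together with (1), it gives the upper bound on $P_{\rm full}$.

For the lower bound, let $q=\max(\delta,1/\rho)$ and $x_0=\sqrt{2\ln(1/q)}$. Suppose that a learner has price $P\le x_0-4$. Prices are non-negative, so $x_0\ge4$. Rescale so that $\rho r=1$, and use (8) with $U=1$ and independent fair signs. Let $c_t$ be the projection of $w_t$, and set
$$W=\frac1{\sqrt T}\sum_tz_tc_t,\qquad S=\frac1{\sqrt T}\sum_tz_t.$$
Conditionally on the signs, $W\ge\max(-Pq,\,S-P)$ with probability at least $1-q\ge1/2$. By Azuma's inequality,
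$$\mathbb E\,W_-\le Pq+\int_0^\infty\min(q,e^{-x^2/2})\,dx\le q(P+x_0+2)\le2qx_0 .$$
On the other hand, $\mathbb E\,W_+\ge\frac12\mathbb P(S\ge x_0-3)$. The Gaussian tail at $x_0-3$ is at least the Gaussian density at $x_0-2$. The Berry–Esseen error is at most $1/\sqrt T\le q$. Hence
$$\mathbb E\,W_+\ge\frac q2\Big(\frac{e^{2x_0-2}}{\sqrt{2\pi}}-1\Big)>2qx_0 .$$
This contradicts $\mathbb E\,W=0$. $\square$

*Proof of Theorem 3.* (a) Split the time into epochs of lengths $T_i=2^i$, $i\ge0$. In epoch $i$, use the parameters
$$\delta_i=\frac\delta{(i+1)(i+2)},\qquad r_i=\epsilon2^{-2i-1},\qquad K_i=3T_i.$$
Since $m\ge4$, condition (2) holds as soon as $T_i\ge C'\delta^{-5}$, for a universal $C'$. Run Algorithm 1 in these epochs. In the earlier ones play $0$, at a total cost of $O(\|u\|\delta^{-5})$. For the analysis, complete the last epoch with zero losses.

With probability at least $1-\delta$, the guarantee of Theorem 2 holds in every epoch in which the algorithm is run. In particular, the regret of epoch $i$ against $0$ is non-positive, so its regret against $u$ is at most $\|u\|T_i$. We split the epochs into three groups.

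- Those with $\|u\|<r_i$ contribute at most $\sum_ir_iT_i=\epsilon$.
- Those with $\|u\|>2^{K_i}r_i\ge\epsilon2^{T_i}$ contribute at most $2\|u\|\log_2(1+\|u\|/\epsilon)$.
- Each of the others contributes at most $\|u\|\sqrt{T_i}\big(\sqrt{2\ln(1/\delta_i)}+19\big)$.

Summing the geometric series gives the stated bound.

(b) Let $N\to\infty$ and $\lambda=\frac12\sqrt{\ln N}$. Use epochs $i=1,\dots,N$ of lengths $T_i=N^{N+i}$. In epoch $i$, use (8) with $U_i=\sqrt{T_N/T_i}$ and independent signs of mean $-\lambda/\sqrt{T_i}$.

By Hoeffding's lemma, $\exp\big(\lambda\sum_{s\le t}z_sc_s/\sqrt{T_N}\big)$ is a supermartingale. So, with probability at least $1-e^{-\lambda}$, the cumulative gain of the learner over the origin never reaches $\sqrt{T_N}=U_i\sqrt{T_i}$.

Let $S_i$ be the sum of the signs in epoch $i$. By the Berry–Esseen theorem, $\mathbb P(S_i\ge\lambda\sqrt{T_i})\ge N^{-1/2-o(1)}$. By independence, with probability $1-o(1)$ this happens in some epoch. By Hoeffding's inequality, with probability $1-o(1)$ we also have $|S_j|\le\sqrt{T_j}\ln N$ for all $j$.

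Let $i$ be the first epoch with $S_i\ge\lambda\sqrt{T_i}$, let $T$ be its last round, and let $u=U_i\in[1,\sqrt T]$. Since $u\le U_j$ for $j\le i$, with probability $1-o(1)$ we have
$$R_T(u)\ge u\sum_{j\le i}S_j-u\sqrt{T_i}\ge(\lambda-2)\,u\sqrt{T_i}=\big(\tfrac12-o(1)\big)u\sqrt{T\ln\ln T}.$$
The pair $(T,u)$ depends only on the signs. By averaging, some fixed sequence of signs gives this bound with probability $1-o(1)$ over the seed. $\square$

## 6 Discussion

I have shown that, with one gradient per round, the logarithmic price of an unknown norm survives randomization, an oblivious adversary, and a constant probability of failure. In this model, the best deterministic algorithms have the optimal leading constant as $\delta\to0$. With full information and a long enough known horizon, $\rho$ is replaced by $\min(\rho,1/\delta)$.

The upper bounds have some limits. They hold at each fixed $T$ on losses chosen in advance, and they do not improve the expected regret. Algorithm 1 evaluates each loss at $K+1$ points, and its additive constant is too large to make it attractive in practice.

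Two questions remain open. The first is the exact leading constant of $P_{\rm grad}$ for a fixed $\delta>0$. The second is the price for a learner that sees the value $\ell_t(w_t)$ together with the gradient. The proof of Theorem 1 does not cover it, because that value can reveal the label, and with it the scale $H_t$.
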